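\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{algorithmic}

\def\N{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\cofN{\mathrm{cof}(\mathcal{N})}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Limits of Partition Reduction\\ for Lossy Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a cover by $n$ sets is attained on one of $n!$ partitions which do not depend on the measure. We determine how far such a list can be shortened if it has to serve all probability measures with redundancy at most $\e$ nats. For covers in general position, $n!$ partitions are needed when $\e<1/(48n^3)$. For these covers the logarithm of the least length is $n\ln\min\{n,\e^{-1/2}\}+O(n)$ when $\e\le 1$, and is of order $ne^{-\e}/\e^2$, up to an additive $O(\ln n)$, when $\e\ge1$. For countable covers the worst-case length is, for every finite $\e$, the cofinality of the ideal of Lebesgue null sets. Hence it is independent of ZFC whether fewer than continuum many partitions always suffice.
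\end{abstract}

\section{Introduction}

A lossy code divides the data space into cells and transmits the name of the cell which contains the data point. M. \'Smieja and J. Tabor \cite{ST1,ST2}, extending the $\e$-entropy of E. C. Posner and E. R. Rodemich \cite{PR}, describe the admissible cells by a cover of the space. In \cite{ST2} they showed that for a finite cover the search for the best division can be restricted to a finite list, the same for all sources.

In this paper we ask how short such a list can be. We prove lower bounds which hold for lists of arbitrary partitions, and we construct lists which match them.

We need some definitions to state the results. Let $(X,\Sigma)$ be a measurable space. An \emph{error-control family} is a measurable cover $\Q=\{Q_i\}_{i\in I}$ of $X$. We always assume that $I=[n]:=\{1,\ldots,n\}$ with $n\ge2$, or $I=\N:=\{1,2,\ldots\}$. A countable measurable partition $\P$ of $X$ is \emph{$\Q$-acceptable}, written $\P\prec\Q$, if each of its cells lies in some $Q_i$. For a probability measure\footnote{In \cite{ST2} subprobability measures are allowed and a partition may omit a null set. This does not affect our problem: multiplying $\mu$ by $c\le1$ multiplies differences of entropies by $c$, and an omitted set can be divided among the $Q_i$ into additional cells.} $\mu$ we put
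\begin{align}
h(\mu;\P)&:=-\sum_{P\in\P}\mu(P)\ln\mu(P),\\
H(\mu;\Q)&:=\inf\{h(\mu;\P):\P\prec\Q\}.
\end{align}
Every ordering (permutation) $\sigma$ of $I$ defines an \emph{ordered partition}, with cells $Q_{\sigma(k)}\setminus\bigcup_{j<k}Q_{\sigma(j)}$. By \cite[Corollary III.3]{ST2}, the entropy of a finite cover is attained on an ordered partition.

We call a family $\F$ of $\Q$-acceptable partitions an \emph{$\e$-reduction} of $\Q$ if
\begin{equation}
\inf_{\P\in\F}h(\mu;\P)\le H(\mu;\Q)+\e
\end{equation}
for every probability measure $\mu$. The least cardinality of an $\e$-reduction is denoted by $N(\Q,\e)$. Thus $\ln N(\Q,\e)$ is the amount of information about the source which is needed to choose a quantizer with redundancy at most $\e$. The result of \cite{ST2} reads $N(\Q,0)\le n!$.

\begin{example}\label{exGen}
If the sets $Q_i$ are disjoint, then $N(\Q,0)=1$. The best codeword lengths still depend on the source, but they are not a part of the list.

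At the other extreme, we say that a finite cover is in \emph{general position} if for every nonempty $S\subset[n]$ some point belongs to exactly those $Q_i$ for which $i\in S$. The unit balls centered at the standard basis vectors of $\RR^n$ form such a cover of their union, as the points $(\pm\frac1n,\ldots,\pm\frac1n)$ show.
\end{example}

Let $\Q$ be a cover by $n$ sets in general position. In the next section we show that the list of \cite{ST2} is optimal: $N(\Q,\e)=n!$ for $0\le\e<1/(48n^3)$, and the order $n^{-3}$ of this threshold is sharp (see Theorem \ref{thmExact}). For all $0<\e\le1$ we obtain (see Theorem \ref{thmSmall})
\begin{equation}\label{small}
\ln N(\Q,\e)=n\ln\min\{n,\e^{-1/2}\}+O(n).
\end{equation}
For $\e\ge1$ a different law holds (see Theorems \ref{thmLower} and \ref{thmUpper}):
\begin{equation}\label{large}
\frac{ne^{-\e}}{700\,\e^2}-1\le\ln N(\Q,\e)\le C\Big(\frac{ne^{-\e}}{\e^2}+\ln n\Big).
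\end{equation}
Here and below $C$ and the constants in $O(\cdot)$ are absolute. The upper bounds hold for all covers by $n$ sets and use only ordered partitions.

A countable cover may have continuum many ordered partitions. We prove that in the worst case the number of partitions needed is exactly $\cofN$, the least size of a family of Lebesgue null sets such that every null set lies in one of them (see Theorem \ref{thmCount}). In particular, there is a countable cover for which no countable list can even decide whether the entropy is finite.

Let us compare this with earlier work. Computing $H(\mu;\Q)$ for a given measure on a finite space is the minimum entropy set cover problem of E. Halperin and R. M. Karp \cite{HK}. J. Cardinal, S. Fiorini and G. Joret \cite{CFJ} proved that the greedy algorithm has redundancy at most one nat, and that this is optimal in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Our bounds are unconditional and concern the number of possible outputs of a method, not its running time. Assignments of points to sets which are fixed in advance appear in universal set cover \cite{Jia,Gr}, and the value of side information is studied in online set cover with advice \cite{Do}. In both cases the cost is the number or the weight of the sets used.

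The closest work concerns lists of \emph{codes}. For finite alphabets this is the covering of the simplex by Kullback--Leibler balls, studied by J. Tang \cite{Ta}. For countable alphabets, Y. Filmus \cite{Fi} proved that the existence of a scale of monotone codes is independent of ZFC, and pointed out the link between general codes and the null ideal which follows from T. Bartoszy\'nski's work on summable sequences \cite{Ba,BJ}. A list of codes gives a list of partitions, and this is how we get the upper bounds in (\ref{small}) and for countable covers. Lower bounds do not transfer, as Example \ref{exGen} shows. In fact the factor $\e^{-2}$ in (\ref{large}) cannot be achieved by lists of codes (see Example \ref{exCodes}). We know of no earlier lower bound on $N(\Q,\e)$.

\section{Partition Reduction with Small Redundancy}

In this section we assign a measure to each ordering, and we show that one partition can be good for only a few of these measures.

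We begin with the notation. Let $S(x):=\{i:x\in Q_i\}$. A \emph{selector} is a measurable map $f:X\to I$ with $f(x)\in S(x)$. Its \emph{distribution} is the vector $(\mu(f=i))_{i\in I}$, and $h(\mu;f)$ is the entropy of this vector. The fibers of a selector form an acceptable partition. Conversely, we can assign each cell of an acceptable partition to a set $Q_i$ containing it and merge the cells with the same index. This gives a selector and does not increase the entropy for any measure. Hence it suffices to consider families of selectors. The ordered partition of $\sigma$ corresponds to the selector $f_\sigma$ which picks the first element of $S(x)$.

For a cover in general position we fix one point $x$ with $S(x)=S$ for each nonempty $S\subset[n]$, and we identify it with $S$. The measures in our lower bounds are concentrated on these points.

All upper bounds rest on the following standard fact.

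\begin{observation}\label{obs}
Let $q=(q_i)_{i\in I}$ be nonnegative, with $|q|:=\sum_iq_i\in(0,\infty)$. Every selector $f$ satisfies
\begin{equation}\label{gibbs}
h(\mu;f)\le\int\ln\frac1{q_{f(x)}}\,d\mu(x)+\ln|q|.
\end{equation}
If $\sigma$ lists $I$ in nonincreasing order of $q_i$, and $p$ is the distribution of any selector $g$, then
\begin{equation}\label{sort}
h(\mu;f_\sigma)\le\sum_ip_i\ln\frac1{q_i}+\ln|q|.
\end{equation}
If moreover $I$ is finite, $g$ is optimal, and $q_i>0$ whenever $p_i>0$, then
\begin{equation}\label{chi}
h(\mu;f_\sigma)-H(\mu;\Q)\le\sum_{i:\,q_i>0}\frac{(q_i-p_i)^2}{q_i}.
\end{equation}
\end{observation}
\begin{IEEEproof}
Formula (\ref{gibbs}) is Gibbs' inequality. It implies (\ref{sort}) because $q_{f_\sigma(x)}\ge q_{g(x)}$. To get (\ref{chi}), we apply $\ln y\le y-1$ to $p_i/q_i$ and to $|q|$.
\end{IEEEproof}

Let $\Q$ be in general position. For a bijection $\pi:[n]\to\{0,\ldots,n-1\}$ we give weight $1$ to each pair $\{i,j\}$ and weight $8n+7\pi_i$ to each singleton $\{i\}$. The total weight is $Z=8n^2+8\binom n2\le12n^2$. Dividing by $Z$ we obtain a probability measure $\mu_\pi$.

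\begin{lemma}\label{lemTour}
Let $f$ be a selector and let $d_i$ be the number of pairs which $f$ maps to $i$. Then, for every $\pi$,
\begin{equation}
h(\mu_\pi;f)-H(\mu_\pi;\Q)\ge\frac{\|\pi-d\|_2^2}{96n^3}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first use the classical count of transitive triples in a tournament. In each triple at most one element is selected from both of its pairs, so
\[
\sum_i\binom{d_i}2\le\binom n3=\sum_i\binom{\pi_i}2.
\]
Since $\sum d_i=\sum\pi_i$, we get $\|d\|_2\le\|\pi\|_2$, that is,
\begin{equation}\label{inner}
\langle\pi-d,\pi\rangle\ge\tfrac12\|\pi-d\|_2^2.
\end{equation}

The cells of $f$ have weights $u_i=8n+7\pi_i+d_i$. The selector which prefers larger $\pi_i$ has cells of weights $v_i=8(n+\pi_i)\in[8n,16n)$. Comparing the two selectors, we have
\begin{multline}\label{split}
Z\big(h(\mu_\pi;f)-H(\mu_\pi;\Q)\big)\ge\sum_i(v_i\ln v_i-u_i\ln u_i)\\
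=\sum_i(\pi_i-d_i)\ln v_i-\sum_iu_i\ln\frac{u_i}{v_i}.
\end{multline}

Let $D$ be the set of $(i,j)$ with $\pi_i>\pi_j$ and $f(\{i,j\})=j$. For every vector $b$,
\[
\sum_i(\pi_i-d_i)b_i=\sum_{(i,j)\in D}(b_i-b_j).
\]
On $D$ we have $\ln v_i-\ln v_j\ge(\pi_i-\pi_j)/(2n)$. Taking $b=\ln v$ and $b=\pi$, and using (\ref{inner}), we obtain
\[
\sum_i(\pi_i-d_i)\ln v_i\ge\frac{\langle\pi-d,\pi\rangle}{2n}\ge\frac{\|\pi-d\|_2^2}{4n}.
\]
On the other hand, $\sum u_i=\sum v_i$ gives
\[
\sum_iu_i\ln\frac{u_i}{v_i}\le\sum_i\frac{(u_i-v_i)^2}{v_i}\le\frac{\|\pi-d\|_2^2}{8n}.
\]
The assertion follows from (\ref{split}) and $Z\le12n^2$.
\end{IEEEproof}

We draw two conclusions from the lemma.

\begin{theorem}\label{thmExact}
Let $\Q$ be a cover by $n$ sets. If $\Q$ is in general position and $0\le\e<1/(48n^3)$, then $N(\Q,\e)=n!$. For every $\Q$ and $\e\ge36/n^3$ we have $N(\Q,\e)\le n!/2$.
\end{theorem}
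\begin{IEEEproof}
Two distinct integer vectors with equal sums have squared distance at least $2$. By Lemma \ref{lemTour}, a selector has redundancy below $1/(48n^3)$ for $\mu_\pi$ only if $d=\pi$. Hence $n!$ selectors are needed, and by \cite{ST2} they suffice.

For the second part we show that the even permutations form an $\e$-reduction. Let $p$ be the distribution of an optimal selector, with entries $p_{(1)}\ge\ldots\ge p_{(n)}$. We have $p_{(\lceil n/2\rceil)}\le2/n$, and at least $n/3$ entries follow this one. Thus two consecutive entries $\alpha,\beta$ satisfy $(\sqrt\alpha-\sqrt\beta)^2\le18/n^3$. Let $q$ be obtained from $p$ by replacing both of them with their mean. Then $q$ is sorted by two orderings which differ by a transposition, and one of them is even. If $\alpha=\beta$, the right side of (\ref{chi}) is zero. Otherwise it equals
\[
\frac{(\alpha-\beta)^2}{\alpha+\beta}\le2(\sqrt\alpha-\sqrt\beta)^2\le\frac{36}{n^3}.
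\]
\end{IEEEproof}

\begin{theorem}\label{thmSmall}
Let $\Q$ be a cover by $n$ sets and let $\e>0$. Then
\begin{equation}\label{smallUp}
N(\Q,\e)\le\min\big\{n!,\ e^n(1+2/\sqrt\e)^n\big\}.
\end{equation}
If $\Q$ is in general position, then
\begin{equation}\label{smallLow}
N(\Q,\e)\ge\frac{n!}{(2e)^n(1+10n\sqrt\e)^n},
\end{equation}
and consequently (\ref{small}) holds for $0<\e\le1$.
\end{theorem}
\begin{IEEEproof}
For (\ref{smallUp}) we use the square-root grid known from universal coding. Let $\delta:=\sqrt\e/2$. Given the distribution $p$ of an optimal selector, we put
\[
k_i:=\lfloor\sqrt{np_i}/\delta\rfloor+1,\qquad q_i:=\delta^2k_i^2/n.
\]
Then $0<\sqrt{q_i}-\sqrt{p_i}\le\delta/\sqrt n$, so the right side of (\ref{chi}) is at most $4\sum(\sqrt{q_i}-\sqrt{p_i})^2\le\e$. By the Cauchy--Schwarz inequality, $\sum k_i\le K:=\lfloor n+n/\delta\rfloor$. There are $\binom Kn\le e^n(1+1/\delta)^n$ vectors of positive integers with this property, and we take one ordering for each of them.

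If a selector has redundancy at most $\e$ for $\mu_\pi$, then Lemma \ref{lemTour} gives
\[
\|\pi-d\|_1\le\sqrt n\,\|\pi-d\|_2\le R:=10n^2\sqrt\e.
\]
For fixed $d$, at most $2^n\binom{n+\lfloor R\rfloor}n\le(2e)^n(1+R/n)^n$ integer vectors $\pi$ satisfy this. We get (\ref{smallLow}), and (\ref{small}) follows from $(n/e)^n\le n!\le n^n$.
\end{IEEEproof}

\section{Partition Reduction with Large Redundancy}

In this section we prove (\ref{large}). For the lower bound we hide a few useful sets among many others.

Let $\eta\in(0,1)$ and $i\in I$. By $\nu_{\eta,i}$ we denote the law of the random subset of $I$ which contains $i$, and contains every other index independently with probability $\eta$. The next fact holds for finite and for countable $I$.

\begin{observation}\label{obsHide}
Let $f$ be a selector on the nonempty subsets of $I$ and let $w_i:=\nu_{\eta,i}(f=i)$. Then $\sum_iw_i\le1/\eta$, and $\nu_{\eta,i}(f=k)\le\eta$ for $k\ne i$.
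\end{observation}
\begin{IEEEproof}
Let $R$ contain every index independently with probability $\eta$. Then $\eta w_i$ is the probability that $R\ne\emptyset$ and $f(R)=i$, and these events are disjoint. The second claim holds because $f(S)=k$ implies $k\in S$.
\end{IEEEproof}

\begin{theorem}\label{thmLower}
If $\Q$ is a cover by $n$ sets in general position and $\e\ge1$, then
\begin{equation}
\ln N(\Q,\e)\ge\frac{ne^{-\e}}{700\,\e^2}-1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We put $L:=\e+2$, $m:=\lceil4Le^L\rceil$ and $k:=\lfloor n/m\rfloor$. Since $2Lm\le10L^2e^L\le700\,\e^2e^\e$, it suffices to prove that $\ln N(\Q,\e)\ge k/(2L)$. We may assume that $k\ge1$.

Let $\eta:=e^{-L}/k$. We fix $k$ disjoint groups of $m$ indices. For a set $K$ consisting of one index from each group, let
\[
\mu_K:=\frac1k\sum_{i\in K}\nu_{\eta,i}.
\]
The sets $Q_i$ with $i\in K$ cover the support of $\mu_K$, so $H(\mu_K;\Q)\le\ln k$.

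We fix a selector $f$ and put $\bar w:=\frac1k\sum_{i\in K}w_i$. Let $\iota$ be uniform on $K$, let $S$ be drawn from $\nu_{\eta,\iota}$, and let $\xi$ be the indicator of $f(S)=\iota$. Then $\Pr(\xi=1)=\bar w$. A value of the pair $(f(S),\xi)$ has probability at most $1/k$ if $\xi=1$, and at most $\eta$ if $\xi=0$. The entropy of this pair is at most $h(\mu_K;f)+\ln2$. Therefore
\begin{align*}
h(\mu_K;f)+\ln2&\ge\bar w\ln k+(1-\bar w)\ln(1/\eta)\\
&=\ln k+L-\bar wL.
\end{align*}
If $f$ has redundancy at most $\e$ for $\mu_K$, then $\bar wL\ge2-\ln2$, and so $\sum_{i\in K}w_i\ge k/L$.

Now let $K$ be uniformly random. Using $e^w\le1+2w$ on $[0,1]$, the independence of the groups and Observation \ref{obsHide}, we get
\[
\E\exp\Big(\sum_{i\in K}w_i\Big)\le\exp\Big(\frac2{m\eta}\Big)\le\exp\Big(\frac k{2L}\Big).
\]
By Markov's inequality, $f$ has redundancy at most $\e$ for at most a fraction $e^{-k/(2L)}$ of the measures $\mu_K$. Hence at least $e^{k/(2L)}$ selectors are needed.
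\end{IEEEproof}

We pass to the matching construction. It starts from a random ordering, as in the random coding argument of \cite{PR}. A point which lies in many sets is then assigned to an early index, which is cheap to encode. A point which lies in few sets is assigned to its optimal index fairly often by chance. To serve the remaining points we move a small sample of the probable indices forward. We describe this sample only by the blocks which contain it, and this keeps the list short.

Let $1\le t\le\ln n$. Let $T$, $B$ and $M$ be the least powers of two such that
\[
T\ge t,\quad B\ge\max\{1,ne^{-t}/t^2\},\quad M\ge2^{12}nT^5.
\]
We will use the following consequences:
\begin{equation}\label{par}
T<2t,\quad B\le n\le BT^2e^t,\quad BT^3=O(n).
\end{equation}
We put $J:=\lfloor\log_4T\rfloor$ and, for $1\le j\le J$,
\[
\gamma_j:=2^{-8j-12},\qquad r_j:=1+\lfloor4^{1-j}B\rfloor.
\]
We divide $(0,4^j]$ into $2^{10j+12}B$ left-open intervals of length $\gamma_j/B$, which we call \emph{$j$-blocks}. As $4^j\le T$ and $B\le n$, their right endpoints belong to the grid $\{T/M,2T/M,\ldots,T\}$.

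We identify this grid with the field of $M$ elements. The \emph{labels} $s_1,\ldots,s_n$ are the values of a uniformly random polynomial of degree at most two at $n$ fixed distinct points. They are uniform on the grid, any three of them are independent \cite{Jo}, and the whole sequence takes at most $M^3=n^{O(1)}$ values.

Given $\mu$, let $g$ be an optimal selector and let $p$ be its distribution. We put $z_i:=BTp_i$ and, for all $j\ge1$,
\[
A_j:=\{i:16^j\le z_i<16^{j+1}\}.
\]
Clearly,
\begin{equation}\label{size}
|A_j|\le n_j:=BT\,16^{-j}.
\end{equation}
A random ordering $\sigma$ is built as follows.

\smallskip\hrule\smallskip
\textbf{Algorithm III.1.}
\smallskip\hrule\smallskip
\begin{algorithmic}
\STATE draw the labels $s_1,\ldots,s_n$
\STATE independently draw $\lambda\in\{0,\ldots,J\}$, where $\Pr(\lambda=j)=2^{-j-1}$ for $1\le j\le J$
\STATE $G:=\emptyset$, and $s'_k:=s_k$ for all $k$
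\IF{$\lambda\ge1$ and at most $r_\lambda$ elements of $A_\lambda$ have labels in $(0,4^\lambda]$}
\STATE mark the $\lambda$-blocks which contain these labels
\STATE $G:=\{k:s_k\text{ lies in a marked block}\}$
\STATE $s'_k:=\min\{s_k,\gamma_\lambda\}$ for $k\in G$
\ENDIF
\STATE list the elements of the sets $A_j$, $j>J$, by decreasing $j$
\STATE then list the other indices $k$ by increasing $s'_k$
\STATE (in both steps break ties by the index)
\end{algorithmic}
\smallskip\hrule\smallskip

We first count the possible outputs and then estimate their entropy.

\begin{lemma}\label{lemCount}
For fixed $n$ and $t$, the number of orderings which Algorithm III.1 can produce, over all measures and all random choices, is $e^{O(B+\ln n)}$.
\end{lemma}
\begin{IEEEproof}
The output is determined by the labels, $\lambda$, the marked blocks and the sets $A_j$ with $j>J$. The first two items take $n^{O(1)}$ values. For the others we recall that, for real $0<r\le W$, a set of $W$ elements has at most $(eW/r)^r$ subsets of size at most $r$.

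If $\lambda=j\ge1$, the logarithm of the number of choices of marked blocks is thus at most
\[
(1+4^{1-j}B)\ln\big(e\,2^{12j+10}\big)=O(B+J),
\]
and $J=O(\ln n)$.

For $j>J$ we have $16^j>T^2$. By (\ref{par}), $n_j\le n$ and $n/n_j\le16^jTe^T$. The logarithm of the number of sequences $(A_j)_{j>J}$ is therefore at most
\[
\sum_{j>J}n_j\ln\frac{en}{n_j}\le BT\sum_{j>J}16^{-j}\,O(T+j)=O(B).
\]
\end{IEEEproof}

\begin{lemma}\label{lemEnt}
The ordering built by Algorithm III.1 satisfies
\begin{equation}
\E\,h(\mu;f_\sigma)\le H(\mu;\Q)+t+O(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function
\[
\rho(s):=\frac1{2\sqrt s\,(1+\sqrt s)^2}
\]
is a decreasing probability density on $(0,\infty)$. We apply (\ref{gibbs}) with the random weights
\[
q_k:=p_k+\frac Tn\rho(s'_k).
\]
Since $H(\mu;\Q)=\int\ln(1/p_{g(x)})\,d\mu(x)$, it suffices to show that
\begin{equation}\label{first}
\E\ln|q|\le O(1)
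\end{equation}
and that, for every $x$ with $p_{g(x)}>0$,
\begin{equation}\label{second}
\E\ln\frac{p_{g(x)}}{q_{f_\sigma(x)}}\le t+O(1).
\end{equation}

We begin with (\ref{first}). As $\rho$ decreases, $T\,\E\rho(s_k)\le\int\rho=1$. So with $s$ in place of $s'$ the mean of $|q|$ would be at most $2$. If $\lambda=j\ge1$, the change of labels adds at most $\frac Tn\rho(\gamma_j)|G|$. By (\ref{size}),
\begin{equation}\label{window}
\E\,|\{k\in A_j:s_k\le4^j\}|\le4^{-j}B.
\end{equation}
A label falls into a given $j$-block with probability $\gamma_j/(BT)$. Pairwise independence gives
\[
\E\big(|G|\bigm|\lambda=j\big)\le4^{-j}B\Big(1+\frac{n\gamma_j}{BT}\Big)\le B+\frac{n\gamma_j}T.
\]
Moreover $\rho(\gamma_j)\le\gamma_j^{-1/2}\le64T^2$. Hence $\E|q|\le3+64BT^3/n=O(1)$, and Jensen's inequality yields (\ref{first}).

To prove (\ref{second}), we fix $x$ and write
\begin{gather*}
S:=S(x),\quad i:=g(x),\quad z:=z_i,\quad a:=|S|/T,\\
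\ell:=f_\sigma(x),\qquad Y:=\ln(p_i/q_\ell).
\end{gather*}
Let $\mathcal E$ be the event $p_\ell\ge p_i/16$. On $\mathcal E$ we have $Y\le\ln16$. If $S$ meets some $A_j$ with $j>J$, then $\ell$ belongs to the highest such $A_j$, the event $\mathcal E$ is certain, and we are done. Assume from now on that $S$ meets none of these sets.

Then $\ell$ minimizes $s'$ on $S$, so $s'_\ell\le u^2$, where $u:=\min_{k\in S}\sqrt{s_k}$. By (\ref{par}) we have $np_i/T\le ze^t$, and thus
\[
Y\le t+\ln\big(2zu(1+u)^2\big)\le t+\Phi(u),
\]
where $\Phi(u):=\ln(1+2zu)+2\ln(1+u)$. Since $\Phi\ge0$, in all cases
\begin{equation}\label{pointwise}
Y\le t-t\mathbf 1_{\mathcal E}+\Phi(u)+\ln16.
\end{equation}

For a grid point $y$, the number of $k\in S$ with $s_k\le y$ has mean $ay$ and variance at most $ay$. By Chebyshev's inequality, $\Pr(u^2>y)\le1/(ay)$. Rounding down to the grid, we get $\Pr(u^2>y)\le2/(ay)$ for every $y>0$ (the bound is trivial for $y<T/M$ and for $y>T$). Therefore
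\[
\E u\le\int_0^\infty\min\Big\{1,\frac2{av^2}\Big\}dv\le\frac3{\sqrt a}.
\]
The function $\Phi$ is concave and increasing, so (\ref{pointwise}) gives
\begin{multline}\label{main}
\E Y\le t+\ln16+\ln\Big(1+\frac{6z}{\sqrt a}\Big)\\
+2\ln\Big(1+\frac3{\sqrt a}\Big)-t\Pr(\mathcal E).
\end{multline}

It remains to bound $\Pr(\mathcal E)$ from below. Let $y$ be the power of two in $(\frac1{4a},\frac1{2a}]$. It is a grid point, because $1\le|S|\le M/4$. Given $s_i\le y$, all the other labels in $S$ exceed $y$ with probability at least $1-ay\ge1/2$. If also $\lambda=0$, then $\ell=i$. As $\Pr(\lambda=0)\ge1/2$, we obtain
\begin{equation}\label{gain0}
t\Pr(\mathcal E,\ \lambda=0)\ge\frac T2\cdot\frac12\cdot\frac yT\cdot\frac12\ge\frac1{32a}.
\end{equation}
The function
\[
\Psi(a):=3\ln\Big(1+\frac{96}{\sqrt a}\Big)-\frac1{32a}
\]
is bounded above on $(0,\infty)$. If $z<16$ or $a>z^2$, then (\ref{main}) and (\ref{gain0}) give $\E Y\le t+\ln16+\ln7+\Psi(a)$, which proves (\ref{second}) in this case.

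Finally, let $z\ge16$ and $a\le z^2$. Then $i\in A_j$ for some $1\le j\le J$, and $a\gamma_j\le1/16$. We condition on $\lambda=j$ and on a value $s_i\le4^j$. The other labels remain uniform and pairwise independent. Consider three events.
\begin{itemize}
\item At least $r_j$ elements of $A_j\setminus\{i\}$ have labels in $(0,4^j]$. As in (\ref{window}), their expected number is at most $4^{-j}B$, so this has probability at most $1/4$.
\item Some $k\in S\setminus A_j$ has $s_k\le\gamma_j$. This has probability at most $a\gamma_j\le1/16$.
\item The label of some $k\in S\setminus A_j$ shares a $j$-block with the label of an element of $A_j$. Treating $i$ and the rest of $A_j$ separately, we bound the probability by
\[
|S|\,\frac{\gamma_j}{BT}\,(1+4^{-j}B)\le2a\gamma_j\le1/8.
\]
\end{itemize}
With probability at least $1/2$ none of these events occurs. Then $i\in G$ and $s'_i\le\gamma_j<s'_k$ for all $k\in S\setminus A_j$. Hence $\ell\in A_j$, and $\mathcal E$ holds. Consequently,
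\begin{equation}\label{gain1}
t\Pr(\mathcal E,\ \lambda=j)\ge\frac T2\cdot2^{-j-1}\cdot\frac{4^j}T\cdot\frac12\ge\frac{z^{1/4}}{16}.
\end{equation}
We insert the sum of (\ref{gain0}) and (\ref{gain1}) into (\ref{main}) and use $1+6z/\sqrt a\le z(1+6/\sqrt a)$. This gives
\[
\E Y\le t+\ln16+\Psi(a)+\Big(\ln z-\frac{z^{1/4}}{16}\Big).
\]
The last term is bounded above, so (\ref{second}) is proved.
\end{IEEEproof}

The two lemmas give the upper bound in (\ref{large}).

\begin{theorem}\label{thmUpper}
There is an absolute constant $C$ such that, for every cover $\Q$ by $n$ sets and every $\e\ge1$,
\begin{equation}
\ln N(\Q,\e)\le C\Big(\frac{ne^{-\e}}{\e^2}+\ln n\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $C_0>0$ bound the term $O(1)$ in Lemma \ref{lemEnt}. If $\e\ge\ln n$, any single selector is an $\e$-reduction. If $\e\le C_0+1$, the claim follows from (\ref{smallUp}). Otherwise we take $t:=\e-C_0\in[1,\ln n]$. By Lemma \ref{lemEnt}, the possible outputs of Algorithm III.1 form an $\e$-reduction. They are counted in Lemma \ref{lemCount}, and $B=O(1+ne^{-\e}/\e^2)$.
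\end{IEEEproof}

\section{Partition Reduction for Countable Covers}

In this section we use the measures $\nu_{\eta,i}$ at infinitely many scales. Let $X_\infty$ be the space of nonempty subsets of $\N$, with the Borel sigma algebra inherited from $\{0,1\}^\N$. Let $\Q_\infty$ be its cover by the sets $Q_i:=\{S:i\in S\}$.

We recall a combinatorial description of the cardinal $\cofN$, which lies between $\aleph_1$ and $2^{\aleph_0}$. Let $V_m$, $m\in\N$, be countably infinite sets and let $b_m$ be positive integers tending to infinity. A \emph{slalom} is a sequence of sets $\varphi(m)\subset V_m$ with $|\varphi(m)|\le b_m$. It \emph{captures} $y\in\prod_mV_m$ if $y_m\in\varphi(m)$ for all but finitely many $m$.

\medskip\noindent
\textbf{Bartoszy\'nski's Theorem} (see \cite{Ba}, \cite[Section 2.3]{BJ}, \cite[Section 5]{Bl}) \textit{For any such $(V_m)$ and $(b_m)$, the least size of a family of slaloms which together capture all elements of $\prod_mV_m$ is $\cofN$.}
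\medskip

The first part of the next theorem adapts the known passage from slaloms to summable sequences \cite{Ba}. The second part extracts a slalom from an arbitrary partition.

\begin{theorem}\label{thmCount}
(a) Every countable cover has a $0$-reduction which consists of at most $\cofN$ ordered partitions.

(b) Let $\F$ be a family of fewer than $\cofN$ $\Q_\infty$-acceptable partitions and let $\delta>0$. Then there is a probability measure $\mu$ such that $H(\mu;\Q_\infty)\le\delta$ and $h(\mu;\P)=\infty$ for all $\P\in\F$.

In particular, $N(\Q_\infty,\e)=\cofN$ for every $\e\in[0,\infty)$.
\end{theorem}
\begin{IEEEproof}
(a) Let $V$ be the countable set of finitely supported, nonnegative, rational vectors indexed by $\N$. We put $V_m:=\{v\in V:|v|\le4^{-m}\}$ and $b_m:=2^m$, and fix $\cofN$ slaloms which capture all sequences. For each of these slaloms $\varphi$, each $k\in\N$ and each $v\in V$, let
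\[
q:=v+\sum_{m>k}\ \sum_{u\in\varphi(m)}u.
\]
Then $|q|\le|v|+2^{-k}$. If all coordinates of $q$ are positive, some permutation lists $\N$ in nonincreasing order of $q_i$, and we put its ordered partition on our list. The list has at most $\cofN$ members.

Let $\mu$ be a probability measure, let $g$ be a selector with distribution $p$, and let $\delta>0$. We choose rationals $p'_i>p_i$ with $|p'|\le1+\delta$. Cutting $\N$ into sufficiently long consecutive intervals, we write $p'=\sum_{m\ge0}y_m$, where $y_0\in V$ and $y_m\in V_m$ for $m\ge1$. There are a slalom $\varphi$ in our family and $k$ such that $2^{-k}\le\delta$ and $y_m\in\varphi(m)$ for $m>k$. For $v:=y_0+\ldots+y_k$ we get $q\ge p'$ and $|q|\le1+2\delta$. By (\ref{sort}), the corresponding member of the list has entropy at most $h(\mu;g)+2\delta$. As $g$ and $\delta$ were arbitrary, the list is a $0$-reduction.

(b) We may assume that $\F$ consists of selectors. Let $\eta_m:=\exp(-2^m)$. For $f\in\F$ we define
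\[
\varphi_f(m):=\{i\in\N:\nu_{\eta_m,i}(f=i)\ge1/2\}.
\]
By Observation \ref{obsHide}, $|\varphi_f(m)|\le\lfloor2/\eta_m\rfloor$. This bound does not depend on $f$. By Bartoszy\'nski's Theorem, some $y\in\N^\N$ is captured by none of the slaloms $\varphi_f$.

Let $0<\alpha<1/2$, $c_0:=1-\alpha$ and $c_m:=\alpha2^{-m}$ for $m\ge1$. We put $y_0:=1$, denote by $\mu_0$ the point mass at $\{1\}$, and set
\[
\mu_m:=\nu_{\eta_m,y_m}\ \ (m\ge1),\qquad\mu:=\sum_{m\ge0}c_m\mu_m.
\]

Let $f\in\F$. If $y_m\notin\varphi_f(m)$, then at least half of the mass of $\mu_m$ lies in cells of mass at most $\eta_m$, again by Observation \ref{obsHide}. Hence $h(\mu_m;f)\ge2^{m-1}$ for infinitely many $m$. By the concavity of entropy,
\[
h(\mu;f)\ge\sum_{m\ge1}\alpha2^{-m}h(\mu_m;f)=\infty.
\]

To bound $H(\mu;\Q_\infty)$, we take the cells $P_m:=Q_{y_m}\setminus\bigcup_{k<m}Q_{y_k}$ for $m\ge0$. The measure $\mu_m$ is concentrated on $P_0\cup\ldots\cup P_m$, so these cells cover $X_\infty$ up to a $\mu$-null set. Since $(c_m)$ is a decreasing probability vector, Gibbs' inequality gives
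\[
H(\mu;\Q_\infty)\le\sum_{m\ge0}\mu(P_m)\ln\frac1{c_m}\le\sum_{m\ge0}c_m\ln\frac1{c_m}.
\]
The last sum tends to $0$ as $\alpha\to0$, so it is at most $\delta$ for small $\alpha$.
\end{IEEEproof}

\section{Concluding Remarks}

The bounds (\ref{large}) can be inverted to give the redundancy achievable with a list of prescribed length.

\begin{corollary}
There is an absolute constant $C_1$ with the following property. If $\Q$ is a cover by $n$ sets in general position and $C_1\ln n\le b\le n/3$, then
\begin{equation}
\inf\{\e\ge0:N(\Q,\e)\le e^b\}=\ln\frac nb-2\ln\ln\frac nb+O(1).
\end{equation}
\end{corollary}
\begin{IEEEproof}
We take $C_1:=2C+2$. Let $\Lambda:=\ln(n/b)>1$ and $\e_0:=\Lambda-2\ln\Lambda\in[\Lambda/4,\Lambda]$. For $\e=\e_0+\kappa$ we have $ne^{-\e}/\e^2=be^{-\kappa}\Lambda^2/\e^2$. If $\kappa$ is a large constant, Theorem \ref{thmUpper} gives $\ln N(\Q,\e)\le b$. If $-\kappa$ is a large constant, then either $\e\ge1$ and Theorem \ref{thmLower} gives $\ln N(\Q,\e)>b$, or $\e_0=O(1)$ and the lower bound is trivial.
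\end{IEEEproof}

The term $-2\ln\ln(n/b)$ is gained because the list contains partitions without codeword lengths:

\begin{example}\label{exCodes}
Suppose that a list of probability vectors contains, for each distribution $p$ on $[n]$, a vector $q$ with $\sum p_i\ln(p_i/q_i)\le\e$. Let $m:=\lceil e^{\e+1}\rceil$ and assume that $k:=\lfloor n/m\rfloor\ge1$. Let $K$ consist of one random index from each of $k$ disjoint groups of size $m$. A vector $q$ serves the uniform distribution on $K$ only if $\prod_{i\in K}(kq_i)\ge e^{-\e k}$. By the inequality of arithmetic and geometric means, this product has mean at most $m^{-k}$. So $q$ serves $K$ with probability at most $e^{-k}$, and the list has at least $e^k$ members. Here $k$ is of order $ne^{-\e}$, without the factor $\e^{-2}$.
\end{example}

Under the continuum hypothesis $\cofN=2^{\aleph_0}$, while in the Sacks model $\cofN=\aleph_1<2^{\aleph_0}$ (see \cite{BJ,Bl}). Theorem \ref{thmCount} therefore gives:

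\begin{corollary}
If ZFC is consistent, then it neither proves nor refutes the following statement: every countable cover $\Q$ has a family $\F$ of fewer than $2^{\aleph_0}$ acceptable partitions such that $H(\mu;\Q)=\inf_{\P\in\F}h(\mu;\P)$ for all probability measures $\mu$.
\end{corollary}

For finite covers we have not determined the term $O(n)$ in (\ref{small}) or the constant factor in (\ref{large}). The two sides of (\ref{large}) also differ in order when $ne^{-\e}/\e^2$ is much smaller than $\ln n$. We end with the main remaining question.

\begin{problem}
Let $\Q_n$ be a cover by $n$ sets in general position and let $\e>0$ be fixed. Does $\frac1n\ln N(\Q_n,\e)$ converge, and if so, to what function of $\e$?
\end{problem}

\end{document}
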